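# Optimal Regret for Admission Control in Partially Observable Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study admission control in an unknown Jackson network when only arrivals and departures are observed. Anselmi, Gaujal and Rebuffi obtained a regret of order $\sqrt T\log T$ for stable networks. Their bound involves the mixing rate of the network and has a lower-order term exponential in the capacity $S$. We give an algorithm whose regret is $O(\sqrt T)$ in the worst case and $O(\log T)$ on each fixed network, uniformly in $S$ and with no assumption on the load or the topology. The network enters the worst-case bound only through the largest expected time $\tau$ that a lone job needs to leave it, and the lower-order term is polynomial in $\tau$ and in the ratio of the costs. We also prove lower bounds that match both rates.

The proof rests on a gradient estimate, which bounds the mixing time of every closed Jackson network of single-server queues, and on a sharp form of the concavity of Norton's throughput function.

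## 1 Introduction

General regret bounds for Markov Decision Processes (MDPs) depend on the diameter [1], which in a queueing system is typically exponential in the buffer size [2]. Under partial observations, learning is intractable without further structure [3]. Anselmi, Gaujal and Rebuffi [4] showed that admission control in a Jackson network has enough structure, even when the controller sees only the total number of jobs. This paper determines the optimal regret rates in their model.

### 1.1 Reinforcement learning for admission control

For a stable network, the algorithm UCRL-M of [4, Theorem 5.1] has expected regret at most

$$
\kappa\log(2T)\sqrt{\frac{T}{\log(1/\rho)}}+138\,r_{\max}D^2\max\{Q_{\max},T^{1/4}\}\frac{\log^4(4T)}{\log^2(1/\rho)}. \tag{1}
$$

Here $\rho$ is a mixing rate valid for all policies, and it is an input of the algorithm. The factor $\kappa$ diverges as the load approaches one. The diameter $D$ and the quantity $Q_{\max}$ are exponential in the capacity $S$. For acyclic and hyperstable networks, the coupling bounds of [5, 6] make the first term $\tilde O(\sqrt{ST})$. Bounding the mixing rate of a general network is left open in [4]. We know of no later improvement of (1).

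More is known for a single station. Weber, Bušić and Zhu [7] obtain $O(S\log T+\sqrt{mT\log T})$ for an M/M/c/S queue with $m$ classes and known service rate. For the M/M/1 queue, Cohen, Subramanian and Zhang [8] obtain bounded regret when the optimal thresholds are positive, and $O(\log^{1+\epsilon}T)$ otherwise. Logarithmic upper and lower bounds for the Erlang-B system appear in [9] and [10]. In all these models the number of jobs is a Markov state, which fails in a network.

One may also treat the $S+1$ thresholds as a list of candidate policies, as in [11]. The resulting bounds, including the gap-dependent ones, grow with the length of the list and with the span of the bias.

### 1.2 Contribution and methodology

We keep the observations and the benchmark of [4] and prove three results.

1. **Upper bound** (Theorem 5.1). The regret of our algorithm is $O(\min\{\sigma\sqrt T,\sigma^2\Delta^{-1}\log T\})$, plus $\log T$ times a polynomial in the cost ratio and in a known bound on $\tau$. Here $\Delta$ is the optimality gap, and $\sigma$ is at most $5\tau$ times the rejection cost. Stability is not needed, and the bound is uniform in $S$.
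2. **Lower bounds** (Theorem 5.2). In general, neither term of the minimum can be improved by more than a constant factor. Moreover, the bounded regret of [8] becomes impossible when the topology is unknown.
3. **Mixing** (Theorem 6.1). Every closed Jackson network of single-server queues with $n$ jobs mixes in $O(n^2\tau^2)$ lazy steps.

As in [4], Norton's theorem [12] gives the gain of each threshold. The gain is unimodal, as in the models of Naor [13] and Knudsen [14], so it suffices to compare neighbouring thresholds, as in unimodal bandits [15]. We sharpen the known concavity of the throughput [16] to show that at most two of these comparisons are difficult. Their variance is controlled by a gradient estimate for the original network. The confidence levels follow an idea of Auer and Ortner [17].

### 1.3 Organization

Sections 2 and 3 describe the model, and Section 4 the algorithm. Section 5 states the regret bounds, and Section 6 controls their parameters. Section 7 lists what remains open. The proofs are in the appendices. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

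## 2 Admission control in a queueing network

The network has $N$ single-server queues with service rates $\mu_1,\dots,\mu_N>0$. Jobs arrive at rate $\mu_0:=\lambda>0$. The routing matrix $L$ is stochastic and irreducible on $\{0,\dots,N\}$, where $0$ is the outside and $L_{00}=0$. We do not assume stability.

The network starts empty and holds at most $S$ jobs. An arrival that finds $S$ jobs counts as rejected.

### 2.1 Problem formulation

The controller observes arrivals and departures, and accepts or rejects each arrival. A rejection costs $\gamma_{\rm reject}>0$, and each job present costs $\gamma_{\rm hold}>0$ per unit of time.

We uniformize with a constant $U\ge\lambda+\sum_{i\ge1}\mu_i$ and take $1/U$ as the time unit. From now on $\sum_{i=0}^N\mu_i\le1$, and we write

$$
R:=\gamma_{\rm reject},\qquad h:=\gamma_{\rm hold}/U,\qquad H:=R/h,\qquad \bar n:=\min\{S,\lfloor H\rfloor\}.
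$$

We often use the inequality $h\bar n\le R$.

## 3 MDP model

### 3.1 Original MDP

At each step $t\ge0$ the controller chooses an action $A_t\in\{0,1\}$. Then, independently of the past, the event $(i,j)$ occurs with probability $\mu_iL_{ij}$, and nothing happens with the remaining probability. For $i\ge1$, this event moves a job from $i$ to $j$ if queue $i$ is nonempty. The event $(0,j)$ is an arrival, which joins queue $j$ if $A_t=1$.

If $s_t$ is the number of jobs in the network, the reward is

$$
r_t:=R\,\mathbf 1\{\text{a job is admitted at step }t\}-hs_t .
$$

Its mean differs from the reward of [4] by a constant, which does not affect the regret.

*Threshold $n$* is the policy that accepts when $s_t<n$. Every deterministic stationary policy that depends only on $s_t$ has the gain of some threshold. Under threshold $n$, put $x_0:=n-s$. The system is then a closed network on

$$
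\mathcal X_n:=\{x\in\mathbb N^{N+1}:x_0+\dots+x_N=n\},
$$

and its transition matrix $P_n$ is irreducible and aperiodic.

### 3.2 Aggregated model

Let $v=vL$ with $v_0=1$, and let $D_i:=v_i/\mu_i$ be the demand of queue $i$. The stationary law of $P_n$ has the product form

$$
\nu_n(x)=\frac1{Z_n}\prod_{i=1}^N(\lambda D_i)^{x_i},\qquad Z_n:=\sum_{s=0}^nw_s,\qquad w_s:=\sum_{x_1+\dots+x_N=s}\ \prod_{i=1}^N(\lambda D_i)^{x_i}. \tag{2}
$$

The throughput of Norton's equivalent queue is $\mu(s):=\lambda w_{s-1}/w_s$, with $\mu(0):=0$. It depends only on the demands. It is also the stationary departure rate given $s$ jobs, so $\mu(s)\le1-\lambda$.

For any sequence $u$, write $u'(s):=u(s)-u(s-1)$. The next lemma quantifies the concavity of $\mu$. Its upper bound is an equality when all demands are equal.

**Lemma 3.1.** *For all $s\ge1$,*
$$
0\le\mu'(s+1)\le\frac{s+N-2}{s+N}\,\mu'(s).
$$

Under threshold $n$, the blocking probability is $B_n:=w_n/Z_n$, the acceptance probability is $a_n:=1-B_n$, and the throughput is $\theta_n:=\lambda a_n$. Let $\ell_n$ be the mean number of jobs. The gain is

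$$
g_n:=R\theta_n-h\ell_n=\frac1{Z_n}\sum_{s=0}^nw_sf(s),\qquad f(s):=R\mu(s)-hs. \tag{3}
$$

Since $f(s)\le0=g_0$ for $s\ge H$, the optimal gain $g^*:=\max_{n\le S}g_n$ is attained at some $n\le\bar n$. If $H<1$, rejecting every job is optimal, so we assume $H\ge1$.

Put $z_n:=n-\ell_{n-1}\in[1,n]$. From $\ell_n=a_n\ell_{n-1}+nB_n$ we get

$$
d_n:=g_n-g_{n-1}=R\lambda(B_{n-1}-B_n)-hB_nz_n. \tag{4}
$$

Let $n^*$ be the largest $n\le\bar n$ with $d_n>0$, and let $n^*:=0$ if there is none.

**Proposition 3.2.** *Let $\eta:=h/(\bar n+N)$ and $1\le n\le\bar n$.*

1. *$d_n>0$ if and only if $n\le n^*$. In particular $g^*=g_{n^*}$.*
2. *If $n\notin\{n^*,n^*+1\}$, then $|d_n|\ge\eta B_n$.*
3. *If $n\le n^*$, then $g^*-g_{n-1}\le\bar n\,d_n$.*

Both results are proved in Appendix D.

### 3.3 Exit time and mixing time

Let $\tau_i$ be the expected time a lone job at queue $i$ needs to leave the network. Thus $\tau_0=0$ and

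$$
\mu_i\Big(\tau_i-\sum_jL_{ij}\tau_j\Big)=1\qquad(i\ge1). \tag{5}
$$

The *exit time* is $\tau:=\max_i\tau_i$. Since $\tau_i\ge1/\mu_i$ and $\sum_i\mu_i\le1$, we have $\tau\ge N$.

Let $\tilde P_n:=(I+P_n)/2$. The *mixing time* $t_{\rm mix}$ is the least integer $t\ge1$ such that

$$
\|\tilde P_n^t(x,\cdot)-\tilde P_n^t(x',\cdot)\|_{TV}\le\tfrac12\qquad\text{for all }n\le\bar n\text{ and }x,x'\in\mathcal X_n .
$$

For comparison, let $t^o$ be the mixing time considered in [4]. It is the time needed to come within $1/4$ of equilibrium, under every policy depending only on $s$ and from every state with at most $S$ jobs. Then

$$
\tau\le\tfrac43t^o,\qquad t_{\rm mix}\le8t^o. \tag{6}
$$

Indeed, when all arrivals are rejected, a lone job leaves within $t^o$ steps with probability at least $3/4$. This gives the first bound. For the second, $8t^o$ lazy steps contain at least $2t^o$ steps of $P_n$ with probability at least $3/4$. After $2t^o$ such steps, any two initial laws are within $1/4$ of each other.

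### 3.4 Reinforcement learning

The learner knows $R$, $h$, $S$, the horizon $T$ and a number $\bar\tau\ge\tau$. By (6), this is less than knowing a bound on $t^o$. Section 6.2 removes the need for $\bar\tau$. The learner does not know $N$, $L$ or the rates.

**Definition 3.3.** The regret is $\mathrm{Reg}(T):=Tg^*-\sum_{t<T}r_t$. The optimality gap is $\Delta:=\min\{g^*-g_n:n\le\bar n,\ g_n<g^*\}$, with $\min\emptyset=\infty$.

## 4 Learning algorithm

### 4.1 High-level description

The algorithm, called CLIMB, tests the signs of $d_1,d_2,\dots$ in turn and stops at the first negative answer. Test $n$ uses only thresholds $n-1$ and $n$, in *runs* of growing length. After each run, the algorithm *drains* the network by rejecting all arrivals until it is empty.

Runs are cut into blocks, and pairs of blocks vote on the sign of $d_n$. The vote needs no variance estimate. For this reason, overestimating $\tau$ affects only the lower-order term of the regret.

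### 4.2 The votes

Consider a block of $t$ steps under threshold $n-1$ and a block of $t$ steps under threshold $n$.

- In the first block, let $J^-$ be the number of rejections and $Y$ the sum of $n-s_u$ over its steps.
- In the second block, let $J^+$ be the number of rejections and $V$ the number of steps with $s_u=n$.

Following (4), we estimate $td_n$ by

$$
W:=R(J^--J^+)-hVY/t. \tag{7}
$$

Set

$$
p:=10^{-3},\qquad K:=512R(\bar n\bar\tau)^3,\qquad m_k:=\lceil12p^{-1}\log(2T/2^k)\rceil .
$$

The pair of blocks votes $+$ if $W>10^4K$, votes $-$ if $W<-10^4K$, and abstains otherwise.

### 4.3 CLIMB

> **Algorithm 1** (interrupted at time $T$).
>
> For $n=1,\dots,\bar n$, perform *test $n$*. It consists of stages $k=0,1,\dots$, and stage $k$ is as follows.
>
> 1. Run threshold $n-1$ for $m_k2^k$ steps, then drain.
> 2. Run threshold $n$ for $m_k2^k$ steps, then drain.
> 3. Cut each run into $m_k$ blocks of length $2^k$, and pair the blocks of equal rank.
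> 4. If more than $(1-p/2)m_k$ pairs vote $+$, answer $+$ and end test $n$.
> 5. If more than $(1-p/2)m_k$ pairs vote $-$, answer $-$ and run threshold $n-1$ until time $T$.
>
> If all tests answer $+$, run threshold $\bar n$ until time $T$.

Every stage that starts before time $T$ has $2^k\le T$, so $m_k\ge1$. The algorithm takes $O(T)$ operations and stores $O(\log T)$ counters.

## 5 Regret of CLIMB

### 5.1 Main result

**Theorem 5.1.** *Let $\sigma^2:=R^2\tau+h^2t_{\rm mix}$. For every network, every $\bar\tau\ge\tau$ and every $T\ge1$, CLIMB satisfies*

$$
\mathbb E[\mathrm{Reg}(T)]\le C\min\Big\{\sigma\sqrt T,\ \frac{\sigma^2}{\Delta}\log(2T)\Big\}+R_{\rm LO},
$$

*where $R_{\rm LO}:=CRH\bar n^5\bar\tau^3\log(2T)$. Moreover,*

$$
\sigma\le\min\{3(R+h)\sqrt{t^o},\ 5R\tau\}. \tag{8}
$$

The first bound in (8) is the one to compare with (1). The factor $\log(2T)$ disappears, and $\kappa$ is replaced by an absolute multiple of $R+h$. The second bound gives

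$$
\mathbb E[\mathrm{Reg}(T)]\le CR\big(\tau\sqrt T+H^6\bar\tau^3\log(2T)\big),
$$

which involves neither $S$, nor the load, nor a mixing rate. On a fixed network the regret is $O(\log T)$, even when two thresholds are optimal.

Unlike the second term of (1), $R_{\rm LO}$ grows when $h\to0$ with $S$ fixed. Our absolute constants are also large, and we have not tried to optimize them.

### 5.2 Lower bounds

The next theorem applies to all algorithms, including randomized ones and those that do not use thresholds. Call a family of algorithms indexed by $T$ *$\tau$-consistent* if its expected regret is at most $O(\sqrt T)$ on each fixed network with exit time $\tau$.

**Theorem 5.2.**

1. *Let $H=4$, $S\ge1$, $\tau\ge8$ and $T\ge C\tau$. For every algorithm, there is a stable network with exit time $\tau$ and $t_{\rm mix}\le65\tau$ on which $\mathbb E[\mathrm{Reg}(T)]\ge c\,\sigma\sqrt T$.*
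2. *Let $H=4$, $S\ge1$ and $\tau\ge8$. There are such networks, with $\Delta$ arbitrarily small, on which every $\tau$-consistent family satisfies $\liminf_T\mathbb E[\mathrm{Reg}(T)]/\log T\ge c\,\sigma^2/\Delta$.*
3. *Let $H=6$ and $S=2$. The M/M/1 queue with $\lambda=\mu_1=1/3$ has the unique optimal threshold $1$, and every $3$-consistent family has expected regret $\Omega(\log T)$ on it.*

In particular, take $H=4$ and $T\ge C\tau^6$. Over the networks with exit time at most $\tau$ and $t_{\rm mix}\le65\tau$, the minimax regret is $\Theta(R\sqrt{\tau T})$ for every $S$. Theorem 5.2 is proved in Appendix E.

### 5.3 Outline of the proof

Let $T_n$ be the number of steps before $T$ spent in runs of threshold $n$. We write

$$
\mathbb E[\mathrm{Reg}(T)]=R_{\rm switch}+\mathbb E[R_{\rm gap}],\qquad R_{\rm gap}:=\sum_n(g^*-g_n)T_n. \tag{9}
$$

The term $R_{\rm switch}$ collects the transients of the runs and the draining phases. It is small because there are few runs.

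We then distribute $R_{\rm gap}$ among the tests. Let $\sigma_n^2$ be the asymptotic variance of $W$ in test $n$. The two tests adjacent to $n^*$ give the main term, through the bound $\sigma_n\le C\sigma$. For every other test, $\sigma_n^2$ is at most proportional to $B_n$, while $|d_n|\ge\eta B_n$. The probability $B_n$, which may be exponentially small, therefore cancels. Appendix A gives the details.

## 6 Controlling the regret bound parameters

### 6.1 A mixing bound for all networks

**Theorem 6.1.** *For every network, all $n,t\ge0$ and all $x,x'\in\mathcal X_n$,*

$$
\|\tilde P_n^t(x,\cdot)-\tilde P_n^t(x',\cdot)\|_{TV}\le\frac{2n\tau}{\sqrt{t+1}}.
$$

*In particular, $t_{\rm mix}\le16\bar n^2\tau^2$.*

The proof is in Appendix C. The order $n^2$ is attained by a single queue with $\lambda=\mu_1$, which is a symmetric walk on $\{0,\dots,n\}$.

Münch and Salez [18] prove a similar decay for chains with nonnegative Ollivier curvature, with a constant that depends on the smallest transition probability. Theorem 6.1 uses a different contraction property and allows arbitrarily small routing probabilities.

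### 6.2 Making the algorithm oblivious to $\tau$

**Corollary 6.2.** *With the input $\bar\tau=T^{1/12}$, CLIMB satisfies, on every network,*

$$
\mathbb E[\mathrm{Reg}(T)]\le C\sigma\sqrt T+CRH\bar n^5T^{1/4}\log(2T)+2R\tau^{12}.
$$

*With $\bar\tau=\log^{\epsilon/3}(eT)$, where $\epsilon>0$, its expected regret is $O(\log^{1+\epsilon}T)$ on every fixed network.*

*Proof.* If $\bar\tau\ge\tau$, apply Theorem 5.1. Otherwise $T$ is bounded in terms of $\tau$ (by $\tau^{12}$ in the first case), and the regret is at most $2RT$. ∎

## 7 Conclusion

Admission control in a partially observable Jackson network can be learned with regret $\Theta(\sqrt T)$ in the worst case. On a fixed network the regret is $O(\log T)$, which is optimal in general. Neither the capacity nor the load affects these rates.

Three questions remain open. In terms of $\tau$ alone, our bounds place the constant in front of $\sqrt T$ between $R\sqrt\tau$ and $R\tau$. We do not know whether $R_{\rm LO}$ must depend on $H$. Finally, the benchmark is the best policy based on the current number of jobs, as in [4], and we prove nothing against the best history-dependent policy.

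## Appendix A. Proof of Theorem 5.1

### A.1 Terms for the transients and the draining phases

There are at most $2\bar n(1+\log_2T)+1$ runs. The length of a run, truncated at time $T$, is known when the run starts. Rewards lie in $[-R,R]$. By Lemma B.1(1), the expected regret of a run of threshold $n$ therefore exceeds its length times $g^*-g_n$ by at most $2Rt_{\rm mix}$.

While the network drains, (5) shows that $\sum_i\tau_ix_i$ decreases in expectation by at least $1$ per step. So draining takes at most $\bar n\tau$ steps on average, each with regret at most $2R$. By Theorem 6.1,

$$
R_{\rm switch}\le CR\bar n^3\tau^2\log(2T). \tag{10}
$$

### A.2 Split among the tests

Let $d_n\ne0$. We say that test $n$ *errs* if its answer is not the sign of $d_n$. We *charge* to test $n$ the steps of its own runs and, if it errs, all later steps. Let $\Lambda_n$ be the number of steps before $T$ charged to test $n$. We claim that

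$$
R_{\rm gap}\le\sum_{1\le n\le n^*}(g^*-g_{n-1})\Lambda_n+\sum_{n^*<n\le\bar n}|d_n|\Lambda_n, \tag{11}
$$

where terms with $d_n=0$ are omitted.

Consider first a step under a threshold $j<n^*$. It belongs to test $j$, to test $j+1$, or to the final run after an error of test $j+1$. In each case it is charged to a test $n\le j+1\le n^*$, and $g^*-g_j\le g^*-g_{n-1}$.

A step under a threshold $j>n^*$ contributes $\sum_{n^*<n\le j}|d_n|$ to $R_{\rm gap}$. For each $n$ in this sum, either the step belongs to test $n$, or test $n$ has already answered $+$. If $d_n\neq0$, the step is charged to test $n$ in both cases. This proves (11).

By Lemma B.4,

$$
|d_n|\,\mathbb E\Lambda_n\le C\Big(\frac{\sigma_n^2}{|d_n|}+K\Big)\log\Big(1+\frac T{t_n^*}\Big),\qquad\text{where }t_n^*\ge\max\Big\{1,\frac{\sigma_n^2}{d_n^2}\Big\}. \tag{12}
$$

### A.3 Bound on the main term

Let $n\in\{n^*,n^*+1\}$ appear in (11). The coefficient of $\Lambda_n$ is $|d_n|$, and $|d_n|\ge\Delta$. The logarithm in (12) is at most $\log(2T)$. Since $\log(1+x)\le\sqrt x$, it is also at most $|d_n|\sqrt T/\sigma_n$. Lemma B.2 gives $\sigma_n\le C\sigma$, so

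$$
|d_n|\,\mathbb E\Lambda_n\le C\min\Big\{\sigma\sqrt T,\frac{\sigma^2}\Delta\log(2T)\Big\}+CK\log(2T). \tag{13}
$$

### A.4 Bound on the other tests

Let $n\notin\{n^*,n^*+1\}$. By Lemma B.2, Proposition 3.2(2), Theorem 6.1 and $N\le\tau$,

$$
\frac{\sigma_n^2}{|d_n|}\le\frac{CR^2t_{\rm mix}B_n}{\eta B_n}=CRH(\bar n+N)t_{\rm mix}\le CRH\bar n^3\tau^3 .
$$

By Proposition 3.2(3), the coefficient of $\Lambda_n$ in (11) is at most $\bar n|d_n|$. There are at most $\bar n$ such tests. By (12), their total expected contribution is at most

$$
CRH\bar n^5\bar\tau^3\log(2T). \tag{14}
$$

### A.5 Total sum

Inserting (10), (13) and (14) in (9) proves the regret bound. The first bound in (8) follows from (6). The second follows from $h^2t_{\rm mix}\le16(h\bar n)^2\tau^2\le16R^2\tau^2$. ∎

## Appendix B. Lemmas on the tests

### B.1 Sums along a run

Fix a threshold $n\le\bar n$, and let $(X_u)$ be the chain with matrix $P=P_n$. An *observable* $F$ is a function of the state and of the event drawn at a step. Write $F_u$ for its value at step $u$, $\bar F(x)$ for its mean in state $x$, and $\nu F$ for its stationary mean. Let $\operatorname{osc}\psi:=\max\psi-\min\psi$.

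The function $\phi:=\frac12\sum_{u\ge0}\tilde P^u(\bar F-\nu F)$ solves the Poisson equation $(I-P)\phi=\bar F-\nu F$. Hence

$$
\xi_u:=F_u-\nu F+\phi(X_{u+1})-\phi(X_u)
$$

is a martingale difference sequence. Define $\varsigma_n(F):=(\mathbb E_{\nu_n}\xi_0^2)^{1/2}$. Since $\xi_0$ is linear in $F$, this is a seminorm. The following facts are standard.

**Lemma B.1.** *Let $\operatorname{osc}F\le b$ and $\Sigma_t:=\sum_{u<t}(F_u-\nu F)$. From every initial state:*

1. *$|\xi_u|\le2bt_{\rm mix}$ and $|\Sigma_t-\sum_{u<t}\xi_u|\le bt_{\rm mix}$. In particular $|\mathbb E\Sigma_t|\le bt_{\rm mix}$.*
2. *If $F$ depends only on the state, then $\mathbb E\Sigma_t^2\le2b^2t_{\rm mix}t$.*
3. *For $E\subseteq\mathcal X_n$, we have $\varsigma_n(\mathbf 1_E)^2\le2\nu_n(E)t_{\rm mix}$.*

*Proof.* We have $\operatorname{osc}\tilde P^u\bar F\le2^{-\lfloor u/t_{\rm mix}\rfloor}b$, so $\operatorname{osc}\phi\le bt_{\rm mix}$. This gives (1).

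For (2), start from $\Sigma_t^2\le2\sum_{u<t}(F_u-\nu F)(\Sigma_t-\Sigma_u)$, condition the $u$-th term on $X_u$, and apply (1).

For (3), we have $\xi_0=\phi(X_1)-P\phi(X_0)$. Therefore

$$
\varsigma_n(\mathbf 1_E)^2=\nu_n\big(\phi^2-(P\phi)^2\big)=\operatorname{Cov}_{\nu_n}(\mathbf 1_E,\phi+P\phi)\le2\nu_n(E)\operatorname{osc}\phi.\qquad∎
$$

### B.2 Variance of the statistic

Let $\mathrm{rej}$ be the indicator of a rejection. For test $n$, define

$$
F^-:=R\,\mathrm{rej}-hB_n(n-s),\qquad F^+:=-R\,\mathrm{rej}-hz_n\mathbf 1_{s=n},
$$

under thresholds $n-1$ and $n$ respectively. Both have oscillation at most $2R$. Let $\Sigma_t^\pm$ be their centred sums over the two blocks. Expanding the product in (7) and using (4) gives

$$
W-td_n=\Sigma_t^-+\Sigma_t^+-\frac ht(V-tB_n)(Y-tz_n). \tag{15}
$$

Set $\sigma_n^2:=\varsigma_{n-1}(F^-)^2+\varsigma_n(F^+)^2$.

**Lemma B.2.** *For $1\le n\le\bar n$, we have $\sigma_n^2\le C\min\{\sigma^2,\ R^2t_{\rm mix}B_n\}$.*

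*Proof.* We treat the three kinds of terms in $F^\pm$ separately. Let $k\in\{n-1,n\}$.

*Blocking.* Lemmas C.3 and B.1(3) give

$$
\varsigma_k(\mathbf 1_{s=k})^2\le2\min\{\tau,B_kt_{\rm mix}\}. \tag{16}
$$

In $F^+$, this indicator appears with $k=n$ and with the coefficient $hz_n\le R$.

*Rejections.* The identity $1/B_n=1+\mu(n)/(\lambda B_{n-1})$ gives $\lambda B_{n-1}/B_n=\lambda B_{n-1}+\mu(n)\le1$. Hence $\lambda B_k\le B_n$. The observable $\mathrm{rej}-\lambda\mathbf 1_{s=k}$ has mean zero in every state, so its seminorm is at most $\sqrt{\lambda B_k}$. With (16), we obtain

$$
\varsigma_k(\mathrm{rej})^2\le C\min\{\tau,B_nt_{\rm mix}\}.
$$

*Holding.* On $\mathcal X_{n-1}$ we have $n-s=1+\sum_{j=1}^{n-1}\mathbf 1_{x_0\ge j}$. The sequence $(a_j)$ is increasing (Appendix D.1), so

$$
\nu_{n-1}(x_0\ge j)=a_{n-1}\cdots a_{n-j}\le a_n^j .
$$

Lemma B.1(3) and the triangle inequality give $\varsigma_{n-1}(n-s)\le\sqrt{2t_{\rm mix}}\min\{2/B_n,n\}$. Therefore

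$$
hB_n\,\varsigma_{n-1}(n-s)\le\sqrt{2t_{\rm mix}}\min\{2h,RB_n\}.
$$

Adding the three contributions proves the lemma. ∎

### B.3 Probability of a wrong vote

For $d_n\ne0$, set $t_n^*:=10^8(\sigma_n^2/d_n^2+K/|d_n|)$. Since $|d_n|\le2R$, we have $t_n^*\ge1$.

**Lemma B.3.** *Let $d_n\ne0$, and consider two independent blocks of length $t$ with arbitrary initial states. The pair votes for the wrong sign with probability at most $1-p$. If $t\ge t_n^*$, it votes for the right sign with probability at least $1-p/4$.*

*Proof.* By Theorem 6.1, $K\ge8Rt_{\rm mix}^{3/2}$. Let $\xi_u:=\xi_u^-+\xi_u^+$ be the sum of the martingale differences of $F^-$ and $F^+$, and let $M_t:=\sum_{u<t}\xi_u$. By (15), Lemma B.1 and the Cauchy–Schwarz inequality,

$$
W-td_n=M_t+\mathcal E,\qquad|\xi_u|\le8Rt_{\rm mix}\le K,\qquad\mathbb E|\mathcal E|\le4Rt_{\rm mix}+2hnt_{\rm mix}\le K.
$$

Let $q_u$ be the conditional variance of $\xi_u$, and put $Q:=\sum_{u<t}q_u$. By independence, $q_u$ is a function of the first chain plus a function of the second, each with values in $[0,16R^2t_{\rm mix}^2]$. Its stationary mean is $\sigma_n^2$. Lemma B.1(1) therefore gives, for all lengths and initial states,

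$$
|\mathbb EM_t^2-t\sigma_n^2|=|\mathbb EQ-t\sigma_n^2|\le32R^2t_{\rm mix}^3\le K^2. \tag{17}
$$

In particular $\mathbb E|W-td_n|\le\sigma_n\sqrt t+2K$. If $t\ge t_n^*$, then

$$
t|d_n|-10^4K\ge\frac4p\big(\sigma_n\sqrt t+2K\big),
$$

and the second claim follows from Markov's inequality.

For the first claim we use the fourth moment method [19]. Put $\bar v:=t\sigma_n^2+K^2$. From $Q^2\le2\sum_uq_u\sum_{j\ge u}q_j$ and (17), we get $\mathbb EQ^2\le2\bar v^2$. Next,

$$
M_{u+1}^4\le M_u^4+4M_u^3\xi_u+(8M_u^2+3K^2)\xi_u^2 .
$$

Since $(M_u^2)$ is a submartingale, $\mathbb E[M_u^2q_u]\le\mathbb E[M_t^2q_u]$. Summing over $u$ gives

$$
\mathbb EM_t^4\le8\,\mathbb E[M_t^2Q]+3K^2\bar v\le8\sqrt2\,\bar v\,(\mathbb EM_t^4)^{1/2}+3\bar v^2 .
$$

Hence $\mathbb EM_t^4\le144\bar v^2$.

Suppose that $t\sigma_n^2\ge9K^2$. Then (17) gives $\bar v\le\frac54\mathbb EM_t^2$. Since $M_t$ is centred, $(\mathbb E|M_t|)^2\le4\,\mathbb EM_t^2\ \mathbb P(M_t<0)$. By Hölder's inequality, $(\mathbb EM_t^2)^3\le(\mathbb E|M_t|)^2\,\mathbb EM_t^4$. Thus

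$$
\mathbb P(M_t<0)\ge\frac{(\mathbb EM_t^2)^2}{4\,\mathbb EM_t^4}\ge\frac1{900}.
$$

If instead $t\sigma_n^2<9K^2$, Chebyshev's inequality gives $\mathbb P(M_t\le5K)\ge3/5$.

Finally, $\mathbb P(|\mathcal E|>9000K)\le1/9000$. In both cases we conclude that

$$
\mathbb P(W-td_n\le10^4K)\ge\frac1{900}-\frac1{9000}=p .
$$

This is the first claim when $d_n<0$. The case $d_n>0$ follows by changing signs. ∎

### B.4 Steps charged to a test

**Lemma B.4.** *If $d_n\neq0$, then $\mathbb E\Lambda_n\le Ct_n^*\log(1+T/t_n^*)$.*

*Proof.* If $T\le2t_n^*$, this follows from $\Lambda_n\le T$. Otherwise, let $k^*$ be the least integer with $2^{k^*}\ge t_n^*$, so that $2^{k^*}<2t_n^*<T$. Condition on test $n$ being started, and let its stages up to $k^*$ continue past time $T$ if necessary.

The two runs of a stage start empty and use disjoint sets of events. They are thus independent, and together they form a Markov chain on $\mathcal X_{n-1}\times\mathcal X_n$. So Lemma B.3 applies to each pair of blocks, conditionally on the earlier pairs.

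By stochastic domination and Chernoff's bounds, stage $k$ gives a wrong answer with probability at most

$$
\mathbb P\big(\mathrm{Bin}(m_k,p)<m_kp/2\big)\le e^{-m_kp/8}\le\frac{2^k}{2T}.
$$

Likewise, stage $k^*$ fails to give the right answer with probability at most

$$
\mathbb P\big(\mathrm{Bin}(m_{k^*},p/4)\ge m_{k^*}p/2\big)\le e^{-m_{k^*}p/12}\le\frac{2^{k^*}}{2T}.
$$

Outside an event of probability at most $2t_n^*/T$, the test therefore answers correctly by stage $k^*$, and then

$$
\Lambda_n\le\sum_{k\le k^*}2m_k2^k\le Ct_n^*\log(2T/t_n^*).
$$

The exceptional event contributes at most $2t_n^*$ to $\mathbb E\Lambda_n$. ∎

## Appendix C. Properties of the original MDP

Fix $n\ge1$, write $P=P_n$, and let $e_0,\dots,e_N$ be the unit vectors. For $\psi:\mathcal X_n\to\mathbb R$ and $0\le j\le N$, define

$$
\nabla_j\psi(x):=\mathbf 1_{x_j>0}\ \mu_j\sum_kL_{jk}\big(\psi(x-e_j+e_k)-\psi(x)\big),\qquad|\nabla\psi|:=\sum_{j=0}^N|\nabla_j\psi| .
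$$

Thus $P=I+\sum_j\nabla_j$.

### C.1 The gradient estimate

A *field* is a family $G=(G_0,\dots,G_N)$ of functions on $\mathcal X_n$ such that $G_j(x)=0$ whenever $x_j=0$. Define a linear operator on fields, with nonnegative coefficients, by

$$
(\mathcal KG)_j(x):=\mathbf 1_{x_j>0}\Big[PG_j(x)+\mu_j\sum_{k:\,x_k=0}L_{jk}\,G_k(x-e_j+e_k)\Big].
$$

The next lemma uses the fact that services at two busy queues commute. The same fact underlies the pathwise monotonicity of Jackson networks [20].

**Lemma C.1.** *We have $\nabla P\psi=\mathcal K\nabla\psi$ and $\sum_j(\mathcal KG)_j=P\sum_jG_j$. Consequently $|\nabla P\psi|\le P|\nabla\psi|$, and the same inequality holds with $\tilde P$ in place of $P$.*

*Proof.* Let $x_j>0$. If $k\ne j$ and $x_k>0$, a service at either queue leaves the other nonempty. Hence $\nabla_j\nabla_k\psi(x)=\nabla_k\nabla_j\psi(x)$, which is also trivially true for $k=j$. If $x_k=0$, then

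$$
\nabla_k\nabla_j\psi(x)=0,\qquad\nabla_j\nabla_k\psi(x)=\mu_jL_{jk}\nabla_k\psi(x-e_j+e_k).
$$

Summing over $k$ proves the first identity.

If $x_k=0$, then $PG_k(x)=\sum_{j:\,x_j>0}\mu_jL_{jk}G_k(x-e_j+e_k)$. This proves the second identity.

Since $\mathcal K$ has nonnegative coefficients, applying the second identity to the field $(|\nabla_j\psi|)_j$ gives the inequality for $P$. Averaging with the identity matrix gives it for $\tilde P$. ∎

**Lemma C.2.** *If $|\nabla_j\psi|\le\gamma$ for all $j\ge1$, then $|\psi(y+e_0)-\psi(y+e_i)|\le\gamma\tau$ for all $y\in\mathcal X_{n-1}$ and all $i$.*

*Proof.* Put $u_i:=\psi(y+e_0)-\psi(y+e_i)$. Then $u_0=0$ and

$$
\mu_i\big(u_i-(Lu)_i\big)=\nabla_i\psi(y+e_i)\qquad(0\le i\le N). \tag{18}
$$

The restriction of $I-L$ to $\{1,\dots,N\}$ has a nonnegative inverse. Comparing (18) with (5) gives $|u_i|\le\gamma\tau_i$. ∎

### C.2 Proof of Theorem 6.1

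We follow the semigroup proof of the reverse Poincaré inequality [21]. Let $\Gamma(\psi):=\tilde P\psi^2-(\tilde P\psi)^2$ be the variance over one lazy step. In such a step, queue $j$ is selected with probability $\mu_j/2$. Conditioning on the selected queue, if there is one, can only decrease the variance. Hence

$$
\Gamma(\psi)\ge\frac12\sum_j\frac{(\nabla_j\psi)^2}{\mu_j}-\frac14\Big(\sum_j\nabla_j\psi\Big)^2\ge\frac14|\nabla\psi|^2,
$$

where the last step uses the Cauchy–Schwarz inequality and $\sum_j\mu_j\le1$.

Let $0\le\psi\le1$. By telescoping, Jensen's inequality and Lemma C.1,

$$
\begin{aligned}
\frac14\ \ge\ \tilde P^{t+1}\psi^2-(\tilde P^{t+1}\psi)^2&=\sum_{u=0}^t\tilde P^u\,\Gamma(\tilde P^{t-u}\psi)\\
&\ge\frac14\sum_{u=0}^t\big(\tilde P^u|\nabla\tilde P^{t-u}\psi|\big)^2\ \ge\ \frac{t+1}4\,|\nabla\tilde P^t\psi|^2 .
\end{aligned}
$$

Thus $|\nabla\tilde P^t\psi|\le(t+1)^{-1/2}$. Every state can be turned into $ne_0$ by moving at most $n$ jobs to queue $0$. Lemma C.2 then gives $\operatorname{osc}\tilde P^t\psi\le2n\tau/\sqrt{t+1}$, which is the claim. ∎

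### C.3 Variance of the blocking time

**Lemma C.3.** *We have $\varsigma_n(\mathbf 1_{s=n})^2\le2\tau$.*

*Proof.* The case $n=0$ is trivial. Let $\alpha:=\lambda\mathbf 1_{x_0>0}$, so that $\mathbf 1_{s=n}=1-\alpha/\lambda$. Let $G$ be the field $(\alpha,0,\dots,0)$. We first check that

$$
\mathcal KG=G+\nabla\alpha .
$$

For $j=0$ and $x_0>0$, both sides equal $P\alpha(x)$. For $j\ge1$ and $x_j>0$, both sides equal $\lambda\mu_jL_{j0}\mathbf 1_{x_0=0}$.

By induction and Lemma C.1, $G+\nabla\sum_{u<t}P^u\alpha=\mathcal K^tG$. This field is nonnegative, and its components sum to $P^t\alpha\le\lambda$. Letting $t\to\infty$, we see that the solution $\phi$ of the Poisson equation for $\alpha$ satisfies

$$
\nabla_0\phi\ge-\lambda,\qquad0\le\nabla_j\phi\le\lambda\quad(j\ge1).
$$

Fix $y\in\mathcal X_{n-1}$, and put $u_i:=\phi(y+e_0)-\phi(y+e_i)$ and $\zeta:=u-Lu$. By Lemma C.2, $|u_i|\le\lambda\tau$. By (18), $\zeta_0\ge-1$ and $\zeta_i\ge0$ for $i\ge1$. Since $vL=v$, we have $\sum_{i\ge1}v_i\zeta_i=-\zeta_0\le1$, and

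$$
\sum_{i,j}v_iL_{ij}(u_i-u_j)^2=2\sum_{i\ge1}v_iu_i\zeta_i\le2\lambda\tau .
$$

By (2), $\mu_i\nu_n(y+e_i)=\theta_nv_i\nu_{n-1}(y)$. Averaging over $y$ therefore gives

$$
\varsigma_n(\alpha)^2=\mathbb E_{\nu_n}\big(\phi(X_1)-P\phi(X_0)\big)^2\le\mathbb E_{\nu_n}\big(\phi(X_1)-\phi(X_0)\big)^2\le2\theta_n\lambda\tau\le2\lambda^2\tau .\qquad∎
$$

## Appendix D. Properties of the aggregated MDP

### D.1 Proof of Lemma 3.1

We argue by induction on $N$, for arbitrary positive demands. If $N=1$, then $\mu'(1)>0$ and $\mu'(s)=0$ for $s\ge2$, so the lemma holds.

Assume the lemma for $N$ demands, and add a demand $1/\lambda$, with $\lambda>0$ arbitrary. The new throughput function is $\theta_n=\lambda Z_{n-1}/Z_n$. Its increments are $\lambda b_n$, where $b_n:=B_{n-1}-B_n$. We show that

$$
0<b_{n+1}\le\frac{n+N-1}{n+N+1}\,b_n\qquad(n\ge1). \tag{19}
$$

From $\mu(n)/\lambda=B_{n-1}(1-B_n)/B_n$ we obtain

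$$
\frac{\mu'(n)}\lambda=\frac{b_n}{B_n}-b_{n-1}\Big(\frac1{B_{n-1}}-1\Big), \tag{20}
$$

where the last term is zero for $n=1$, as $B_0=1$. Since $\mu'(1)>0$ and $\mu'\ge0$, every $b_n$ is positive.

We prove the upper bound in (19) by induction on $n$. Write

$$
q:=n+N,\qquad r:=\frac{q-2}q,\qquad B:=B_n,\qquad b:=b_n,\qquad x:=\frac{b_{n+1}}{b}.
$$

If $n\ge2$, the induction on $n$ gives $rb_{n-1}\ge b$. For every $n\ge1$, (20) therefore yields

$$
\frac{r\mu'(n)}{\lambda b}\le\frac rB-\frac1{B+b}+1,\qquad\frac{\mu'(n+1)}{\lambda b}=\frac1{B/x-b}-\frac1B+1 .
$$

The induction on $N$ gives $\mu'(n+1)\le r\mu'(n)$. Hence

$$
\frac{1+r}B\ge\frac1{B/x-b}+\frac1{B+b}\ge\frac4{B(1+1/x)},
$$

where we used $1/y+1/z\ge4/(y+z)$ for $y,z>0$. Thus $1+1/x\ge2q/(q-1)$, that is, $x\le(q-1)/(q+1)$. ∎

### D.2 Proof of Proposition 3.2

By (3), $g_n=a_ng_{n-1}+B_nf(n)$. The numbers $c_n:=d_n/B_n=f(n)-g_{n-1}$ therefore satisfy

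$$
c_1=f'(1),\qquad c_{n+1}=a_nc_n+f'(n+1). \tag{21}
$$

Suppose that $n\le\bar n$ and $c_n\le\eta$. Then $f'(n)\le\eta$. Otherwise, concavity would make $f'(1),\dots,f'(n)$ all larger than $\eta$, and (21) would give $c_n>\eta$. Lemma 3.1 now gives

$$
f'(n+1)=R\mu'(n+1)-h\le\Big(1-\frac2{\bar n+N}\Big)(h+\eta)-h\le-\eta .
$$

We have shown that $c_n\le\eta$ implies $c_{n+1}\le a_nc_n-\eta<0$. It follows that $c_n>\eta$ for $n<n^*$, and that $c_n\le-\eta$ for $n^*+2\le n\le\bar n$. This proves (1) and (2).

For (3), put $u_n:=\mu(n)-\theta_{n-1}=\lambda b_n/B_n>0$. As in (21),

$$
u_1=\mu'(1),\quad u_{n+1}=a_nu_n+\mu'(n+1),\qquad z_1=1,\quad z_{n+1}=a_nz_n+1 .
$$

So $u_{n+1}/z_{n+1}$ is a convex combination of $u_n/z_n$ and $\mu'(n+1)$. By induction, $u_n/z_n$ is at least $\mu'(n)$ and is nonincreasing in $n$. By (4),

$$
d_n=\lambda b_n\,(R-hz_n/u_n).
$$

For $n\le n^*$, both factors are positive and nonincreasing. Hence $g^*-g_{n-1}=d_n+\dots+d_{n^*}\le\bar nd_n$. ∎

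## Appendix E. Proof of Theorem 5.2

By scaling, take $h=1$.

### E.1 Two networks

Let $R=4$ and $\varepsilon\in(0,1]$. The networks $\mathcal N_+$ and $\mathcal N_-$ consist of two parallel queues, with

$$
\lambda=\frac1{10},\qquad\mu_1=\frac12,\qquad\mu_2=\frac1\tau,\qquad L_{02}=1-L_{01}=q_\pm:=\frac{2\pm\varepsilon}{\tau-2}\le\frac12 .
$$

Their exit time is $\tau$. Their demands satisfy $D_1,D_2\ge1$ and $m:=D_1+D_2=4\pm\varepsilon$, so $\lambda m\le1/2$. Also $g_1=(4-m)/(10+m)$. In $\mathcal N_+$, Proposition 3.2 gives $g^*=0$ and $\Delta=\varepsilon/(14+\varepsilon)$.

Under any control, the queue lengths are dominated by those of the network with unlimited capacity that admits every job and is driven by the same events. We use this twice.

First, two copies under a threshold $n\le4$ are both dominated by such a network started with at most $8$ jobs. While that network is nonempty, its workload $\sum_{i\ge1}x_i/\mu_i$ has drift at most $-1/4$ per lazy step. So it empties within $32\tau$ lazy steps on average, and the two copies agree from then on. Hence $t_{\rm mix}\le65\tau$ and $\sigma^2\le81\tau$.

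Second, let $\Phi(x):=\sum_{i=1}^2x_i(x_i+1)/(2\mu_i)$. Domination by the stationary geometric laws gives

$$
\mathbb E\Phi(X_T)\le\tau\sum_{i=1}^2\frac{\lambda D_i}{(1-\lambda D_i)^2}\le2\tau .
$$

Computing the one-step drift of $\Phi$ gives

$$
\mathbb E\sum_{t<T}r_t=\mathbb E\sum_{t<T}\lambda A_t\big(4-m-D_1X_{t,1}-D_2X_{t,2}\big)+\mathbb E\Phi(X_T). \tag{22}
$$

Let $\mathcal A$ be the number of admissions, and $\mathcal A_0$ the number of admissions into an empty network. Let $I_0$ be the number of steps with $s_t=0$ and $A_t=0$. Write $\mathcal R_\pm$ for the expected regrets.

In $\mathcal N_+$, the expected number of steps with $s_t>0$ is at most $m\,\mathbb E_+\mathcal A$. The expected number with $A_t=1$ is $10\,\mathbb E_+\mathcal A$. So (22) gives

$$
\mathcal R_++2\tau\ge\varepsilon\,\mathbb E_+\mathcal A\ge\frac\varepsilon{15}(T-\mathbb E_+I_0). \tag{23}
$$

In $\mathcal N_-$, (22) and $D_i\ge\varepsilon$ bound the expected reward by $\varepsilon\,\mathbb E_-\mathcal A_0+2\tau$. The service periods of the jobs counted in $\mathcal A_0$ are disjoint and have mean $m$. On average they extend beyond $T$ by at most $\tau$. Hence $T+\tau\ge\mathbb E_-I_0+(10+m)\mathbb E_-\mathcal A_0$. Since $g^*\ge g_1$, we get

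$$
\mathcal R_-+3\tau\ge\frac\varepsilon{15}\,\mathbb E_-I_0. \tag{24}
$$

The two networks differ only in the routing of admitted jobs. By the chain rule, the relative entropy of their trajectory laws satisfies

$$
\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\frac{(q_+-q_-)^2}{q_-(1-q_-)}\,\mathbb E_+\mathcal A\le\frac{11\varepsilon^2}\tau\,\mathbb E_+\mathcal A. \tag{25}
$$

The Bretagnolle–Huber inequality [22, Theorem 14.2] states that $\mathbb P_+(E)+\mathbb P_-(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_+\|\mathbb P_-)}$ for every event $E$. Taking $E=\{I_0\le T/2\}$ and adding (23) and (24) gives

$$
\mathcal R_++\mathcal R_-+5\tau\ge\frac{\varepsilon T}{60}\,e^{-\mathrm{KL}(\mathbb P_+\|\mathbb P_-)}. \tag{26}
$$

### E.2 Proof of parts 1 and 2

For part 1, take $\varepsilon=\sqrt{\tau/T}$. Since $\mathbb E_+\mathcal A\le T/10$, the relative entropy is at most $1.1$. For $T\ge C\tau$, (26) shows that one of the two regrets is at least $c\sqrt{\tau T}$. This suffices because $\sigma^2\le81\tau$.

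For part 2, fix $\varepsilon$. By consistency and (26), the relative entropy is at least $\frac12\log T-O(1)$. Then (23) and (25) give

$$
\mathcal R_+\ge\frac\tau{22\varepsilon}\log T-O(1).
$$

Since $\tau/\varepsilon\ge c\,\sigma^2/\Delta$, the claim follows. ∎

### E.3 Proof of part 3

Let $R=6$. Let $U_j$ count the steps with $s_t=j$, and let $I_1$ count those with $s_t=1$ and $A_t=0$. Paying the reward $R$ at departures instead of admissions changes the total by $O(1)$.

In the M/M/1 queue, $(g_0,g_1,g_2)=(0,\frac12,\frac13)$, and the expected reward is $\mathbb EU_1+O(1)$. Counting the crossings between levels gives

$$
\mathbb EU_1\le\mathbb EU_0,\qquad\mathbb E[U_1-I_1]=\mathbb EU_2+O(1).
$$

So the expected regret is at least $\frac12\mathbb EU_2-O(1)$. Consistency then gives $\mathbb EI_1\ge T/2-O(\sqrt T)$, and hence $\mathbb P(I_1\ge T/4)\ge1/4$ for large $T$.

Now consider two parallel queues of rate $1/3$, with uniform routing and $\lambda=1/3$. Denote the corresponding law by $\mathbb P'$. The exit time is again $3$, and $g^*=g_2=6/11$. Up to $O(1)$, one third of the expected time at level $2$ is spent with both servers busy. The expected reward is therefore $\mathbb E'[U_1+\frac23U_2]+O(1)$, and the crossing relations become

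$$
\mathbb E'U_1\le\mathbb E'U_0,\qquad\mathbb E'U_2=\tfrac34\,\mathbb E'[U_1-I_1]+O(1).
$$

So the expected regret is at least $\frac1{11}\mathbb E'I_1-O(1)$. Consistency gives $\mathbb P'(I_1\ge T/4)=O(T^{-1/2})$. By the data processing inequality, the relative entropy of the observations under $\mathbb P$ with respect to $\mathbb P'$ is at least $\frac18\log T-O(1)$.

When $s_t\le1$, the next observation has the same law in both networks. When $s_t=2$, the conditional probability under $\mathbb P'$ that the two jobs share a queue is at least $1/2$. Indeed, it equals $1/2$ at admission and increases as long as no job departs. So an arrival, a departure and no observed event each have conditional probability at least $1/6$ under $\mathbb P'$, against $1/3$ under $\mathbb P$.

By the chain rule, the relative entropy is at most $(\log2)\,\mathbb EU_2$. Hence $\mathbb EU_2=\Omega(\log T)$, and the expected regret in the M/M/1 queue is $\Omega(\log T)$. ∎
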